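\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wt}{\mathrm{wt}}

\title{Large Fair Dense Subgraphs of Convergent Growing Networks:\\ The Regularization Bound Is Asymptotically Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the densest subgraph with a prescribed share for each vertex group is NP-hard. Replacing the shares by a regularizer makes the problem tractable. In general, however, this only bounds the fair optimum from above, and the regularization path can jump over the target. We prove that the bound is asymptotically tight in networks that grow. Our results hold for any fixed number of groups and any positive target shares.

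Suppose that each arriving vertex brings a bounded number of edges and that the labelled snapshots converge locally. Given the arrival order, a polynomial-time algorithm meets the quotas exactly and attains the regularization bound for linear-size subgraphs up to any $\varepsilon>0$, provided that the requested size $k$ is large but at most a small fraction of $n$. For preferential attachment with homophily and any fixed out-degree, we show that the fair optimum converges to this bound whenever $k\to\infty$ and $k=o(n)$. In this model the algorithm does not need the arrival order. The price of fairness therefore has a convex limit, which we compute in closed form as the out-degree tends to infinity. For the Barab\'asi--Albert rule with independent labels, population shares $p$ and target shares $\alpha$, it is $1-(\sum_i\sqrt{p_i\alpha_i})^2$.
\end{abstract}

\section{Introduction}

The densest subgraph of a social network is often drawn from a single demographic group. One remedy is to prescribe the share of each group. This turns a maximum-flow problem into one that is at least as hard to approximate as densest at-most-$k$ subgraph \citep{anagnostopoulos}.

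Kariotakis, Sidiropoulos and Konar \citep{ksk} proposed a tractable alternative for two groups. Their problem FADSG-I maximizes the density plus $\lambda$ times the share of the protected group, and they search for the right $\lambda$ by bisection. They note that this search is justified only if the share varies continuously with $\lambda$. Their experiments show smooth curves on some networks and large jumps on others. They analyze the price of fairness on one worst-case example and leave several groups to future work.

A jump can mean two things. The regularized optimum may be misleading, because no fair subgraph comes close to it. Or such a subgraph may exist, although the optimizer for a single $\lambda$ does not return it. This raises our main question: \emph{on which networks does regularization determine the true trade-off between density and fairness?}

\medskip\noindent\textbf{Contributions:}
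We show that steady growth is enough. A growing network contains its own past as an induced subgraph. If its local statistics converge, each regularized optimum therefore reappears at all smaller scales, in a nested family. Supermodularity lets us merge members of different families without loss, and we use this to steer the composition of a subgraph to any target.

\begin{itemize}
\item For every locally convergent growing network of bounded out-degree, regularization gives the exact asymptotic trade-off among linear-size subgraphs. A sequence of minimum cuts attains it, given the arrival order (Theorem~\ref{thm:general}).
\item For preferential attachment with groups, the same holds at every size $k$ with $k\to\infty$ and $k=o(n)$, and the algorithm needs only the labelled graph (Theorem~\ref{thm:pa}). The out-degree can be any constant.
\item For large out-degree we obtain the price of fairness in this model as an explicit function of group sizes, homophily and target shares (Theorem~\ref{thm:formula}).
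\end{itemize}
Some hypothesis like growth is needed, since the gap is bounded away from zero on sparse Erd\H{o}s--R\'enyi graphs (Proposition~\ref{prop:static}).

\medskip\noindent\textbf{Preliminaries and Notation:}
Graphs are undirected, and parallel edges count with multiplicity. We write $[n]=\{1,\dots,n\}$. Each vertex $v$ has a group $g(v)\in[\ell]$, where $\ell$ is fixed. For a finite vertex set $S$, let $e(S)$ be the number of induced edges and $x(S)\in\mathbb Z^\ell$ the vector of group counts. The density of $S$ is $\rho(S)=2e(S)/|S|$, and its vector of shares is $r(S)=x(S)/|S|$. A \emph{target} is a probability vector $\alpha\in\R^\ell$ with positive entries.

For $c\in\R^\ell$ and a finite vertex set $U$, define the \emph{profit} and its maximum by
\[
P_c(S)=2e(S)-c\cdot x(S),\qquad \Phi(U,c)=\max_{S\subseteq U}P_c(S).
\]
The function $P_c$ is supermodular: $P_c(S\cup T)+P_c(S\cap T)\ge P_c(S)+P_c(T)$. Hence there is a unique largest maximizer $M(U,c)\subseteq U$. One minimum cut computes it \citep{goldberg,ksk}.

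\section{Related Work}

\noindent\textbf{Fairness in dense subgraph discovery:}
Anagnostopoulos et al.\ \citep{anagnostopoulos} give a $2$-approximation for two groups of equal size and show that it is optimal under the Small Set Expansion Hypothesis. They also recover a nearly regular fair subgraph of nearly maximum degree under a spectral gap assumption. Miyauchi et al.\ \citep{miyauchi} treat several groups when the input graph is itself feasible, with a ratio that deteriorates as the number of groups grows. Lu, Sidiropoulos and Konar \citep{lu} prescribe the subgraph size together with group quotas, and give a tight but non-convex relaxation. For one group this is densest $k$-subgraph, for which Bhaskara et al.\ \citep{bhaskara} achieve the ratio $O(n^{1/4+\varepsilon})$.

The closest work is \citep{ksk}, whose regularizer and price of fairness we use. We know of no earlier result that determines the fair optimum asymptotically, or finds it efficiently, in a sparse model of network growth.

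\medskip\noindent\textbf{Sparse random graphs:}
Anantharam and Salez \citep{as} showed that the optimal value of $e(S)-t|S|$ per vertex is continuous under local convergence. They deduced the limiting maximum density of random graphs with given degrees. Lemma~\ref{lem:limit} is a labelled version of their continuity statement.

We use the P\'olya urn description of preferential attachment \citep{ba} due to Berger, Borgs, Chayes and Saberi \citep{bbcs}. Counting subgraphs according to the ages of their vertices is standard in this model \citep{gs}. Preferential attachment with homophily is a common model for the under-representation of minorities \citep{avin}.

\medskip\noindent\textbf{Duality gaps:}
For sums of many small separate problems, the duality gap is small by the Shapley--Folkman lemma \citep{ae}. Our graphs need not split into small pieces. The mechanism here is closer to Choquet's observation that supermodularity and positive homogeneity together imply concavity \citep{choquet}. The nesting of maximizers is due to Topkis \citep{topkis}, and our update of $\lambda$ is a form of Blackwell's approachability strategy \citep{blackwell}.

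\section{Problem Statement}

\begin{definition}[Fair densest subgraph with quotas]
Given integer quotas $q=(q_1,\dots,q_\ell)$, none exceeding the size of its group, find a set $S$ with $x(S)=q$ and maximum density. We write $\OPT(q)$ for this density and $k=\sum_iq_i$ for the size.
\end{definition}

\begin{definition}[FADSG-I for $\ell$ groups]
Given $\lambda\in\R^\ell$, maximize $\rho(S)+\lambda\cdot r(S)$ over nonempty sets $S$.
\end{definition}

\noindent\textbf{Tractability:}
With $c=\beta\one-\lambda$ we have $P_c(S)=|S|\,(\rho(S)+\lambda\cdot r(S)-\beta)$. So FADSG-I is solved by minimum cuts and a search over $\beta$. Every set with shares $\alpha$ has density at most
\begin{equation}\label{eq:bound}
\inf_\lambda\Big[\max_{S\neq\emptyset}\big(\rho(S)+\lambda\cdot r(S)\big)-\lambda\cdot\alpha\Big].
\end{equation}
We call this the \emph{regularization bound}. Randomness of the graph does not make it tight (see Appendix~\ref{app:static} for the proof).

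\begin{proposition}\label{prop:static}
Let $d\ge12500$ be fixed, and assign the vertices of $G(n,d/n)$ to two groups by fair coin flips. With high probability, the bound \eqref{eq:bound} at $\alpha=(3/4,1/4)$ is at least $(3/4-o(1))d$, even if its maximum is restricted to linear-size sets. Yet every set with $r_1(S)\ge3/4$ has density at most $0.71d$.
\end{proposition}

\begin{definition}[Growing network]
A \emph{growing network} is a labelled graph on $\{1,2,\dots\}$ in which each vertex has at most $m$ edges to earlier vertices. Its snapshot $G_n$ is the subgraph induced by $[n]$. It is \emph{convergent} if two conditions hold. First, for each radius, the law of the labelled ball around a uniform vertex of $G_n$ converges to a probability distribution on finite rooted labelled graphs. Second, every group has a positive limiting share.
\end{definition}

This definition involves no randomness, and it allows cycles and community structure. Our main random model is the following.

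\begin{definition}[Preferential attachment with groups]\label{def:pa}
Fix an integer $m\ge1$ and a real $a>0$. Start with one isolated vertex in each group. Every later vertex $t$ has a \emph{profile} $(g(t);i_1,\dots,i_m)\in[\ell]^{m+1}$. For $j=1,\dots,m$ in turn, the $j$-th edge of $t$ goes to an earlier vertex of group $i_j$, chosen with probability proportional to its \emph{weight}. The weight of a vertex is $a$ plus the number of edges it has received so far. The sequence of profiles is arbitrary, except that every profile must have a positive limiting frequency.
\end{definition}

Let $p_i$ be the limiting share of group $i$, and $b_i$ the limiting mean number of edges per arrival that go to group $i$. Put
\begin{equation}\label{eq:gamma}
w_i=ap_i+b_i,\qquad \gamma_i=ap_i/w_i\in(0,1).
\end{equation}

Homophily is expressed through the profile frequencies. Random profiles are covered by conditioning, provided that the law of each new entry depends only on the earlier entries. This includes rules that draw labels independently and multiply each weight by a positive affinity between the two groups, as in \citep{avin}, whenever the groups' shares of the total weight converge.

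In particular it includes ordinary preferential attachment with independent labels, where $a=m$ is the Barab\'asi--Albert rule. To check convergence there, let $W_i$ be the weight of group $i$ and $W$ the total weight. Dividing $W_i-p_iW$ by the product of $1+1/W$ over all earlier edges gives a martingale. This product is $\Theta(t^{m/(m+a)})$ at time $t$, so Azuma's inequality yields $W_i/W\to p_i$ almost surely. The profile frequencies are then $p_g\prod_jp_{i_j}$.

\section{Selecting the Regularization Parameter $\lambda$}

We first pass to the limit in the regularized problem.

\begin{lemma}\label{lem:limit}
In every convergent growing network, the limit $\Phi(c)=\lim_n\Phi([n],c)/n$ exists for all $c$. The same holds almost surely in Definition~\ref{def:pa}, where $\Phi$ depends only on $m$, $a$ and the profile frequencies.
\end{lemma}

The function $\Phi$ is convex and nonnegative, and it vanishes when all $c_i\ge2m$. Put $v(\lambda)=\min\{\beta:\Phi(\beta\one-\lambda)=0\}$. For $\beta<v(\lambda)$, some linear-size set has regularized objective above $\beta$. No linear-size set has objective above $v(\lambda)+o(1)$. Thus $v(\lambda)$ is the limiting optimum of FADSG-I over linear-size sets, and the corresponding regularization bound is
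\begin{equation}\label{eq:D}
D(\alpha)=\inf_\lambda\,[v(\lambda)-\lambda\cdot\alpha]=\inf\{c\cdot\alpha:\Phi(c)=0\}.
\end{equation}
This is a concave function of $\alpha$. In the next two theorems, $n\to\infty$ and the quotas $q$ depend on $n$. The algorithm \textsc{Grow} is deterministic and runs in polynomial time. It is described in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:general}
Consider a convergent growing network and a target $\alpha$.
\begin{enumerate}
\item[(a)] If $q/k\to\alpha$ and $\liminf k/n>0$, then $\limsup\OPT(q)\le D(\alpha)$ on $G_n$.
\item[(b)] For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose $q/k\to\alpha$, $k\to\infty$ and $k\le\delta n$. Then \textsc{Grow}, given $G_n$ and the arrival order, returns a set with $x(S)=q$ and $\rho(S)\ge D(\alpha)-\varepsilon$ for all large $n$.
\end{enumerate}
\end{theorem}

Local convergence says nothing about sets of size $o(n)$, so part (a) needs its size restriction. In preferential attachment such sets can combine old hubs with vertices of many different ages. We prove that this brings no advantage.

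\begin{theorem}\label{thm:pa}
Consider preferential attachment with groups and a target $\alpha$. Suppose $q/k\to\alpha$, $k\to\infty$ and $k=o(n)$.
\begin{enumerate}
\item[(a)] Almost surely, $\OPT(q)\to D(\alpha)$ on $G_n$.
\item[(b)] Given the labelled graph $G_n$ but not the arrival order, \textsc{Grow} returns a set with $x(S)=q$ whose density converges to $D(\alpha)$ in probability.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:general}--\ref{app:degree}. Neither theorem asserts that the regularization path is continuous. The algorithm changes $\lambda$ while it builds the subgraph, so it can also reach targets that lie inside a jump.

\section{Quantifying the Price of Fairness}

Following \citep{ksk}, the price of fairness is $1-\OPT(q)/\rho^*$, where $\rho^*$ is the unconstrained maximum density. In preferential attachment $\rho^*\to2m$, because $e(S)\le m|S|$ for every $S$ and $G_n$ has $m(n-\ell)$ edges. In the setting of Theorem~\ref{thm:pa}, the price of fairness therefore converges almost surely to the convex function
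\[
\textsc{PoF}_m(\alpha)=1-D(\alpha)/(2m).
\]

\noindent\textbf{Large out-degree:}
Fix positive shares $p$, a stochastic matrix $\pi$ with positive entries, and $a_0>0$. Let $a=a_0m$, and let the profile frequencies be $p_g\prod_j\pi_{gi_j}$. Thus $\pi_{gi}$ is the fraction of edges from group $g$ that go to group $i$. The exponents $\gamma_i=a_0p_i/(a_0p_i+\sum_gp_g\pi_{gi})$ do not depend on $m$.

\begin{theorem}\label{thm:formula}
For a target $\alpha$, put $u_i=\alpha_i/p_i$. Then $\lim_{m\to\infty}\textsc{PoF}_m(\alpha)=1-F(\alpha)$, where
\[
F(\alpha)=\sum_{g,i}p_g\pi_{gi}H_{gi},\qquad
H_{gi}=\begin{cases}u_g,&u_g\le u_i,\\[2pt]
\dfrac{u_i^{\gamma_i}u_g^{1-\gamma_i}-\gamma_iu_i}{1-\gamma_i},&u_g>u_i.\end{cases}
\]
For the Barab\'asi--Albert rule with independent labels, this gives
\[
\lim_{m\to\infty}\textsc{PoF}_m(\alpha)=1-\Big(\sum_i\sqrt{p_i\alpha_i}\Big)^2 .
\]
\end{theorem}

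See Appendix~\ref{app:formula} for the proof. In the last case, equal representation of a minority with share $p$ and the majority costs $\frac12-\sqrt{p(1-p)}$. This is $20\%$ of the density when $p=0.1$. As $p\to0$ it tends to $1/2$, the limiting value on the lollipop graph of \citep{ksk}.

The value $F(\alpha)$ comes from taking the oldest members of each group. For fixed $m$ that choice need not be optimal. For example, Lemma~\ref{lem:trees} below implies $D\ge2$, so $\textsc{PoF}_1$ vanishes identically.

\section{Algorithmic Approach}\label{sec:alg}

The input of \textsc{Grow} is a labelled graph with $e(S)\le m|S|$ for all $S$, the quotas $q$, and a chain $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_n$ of vertex sets. In Theorem~\ref{thm:general} we take $U_t=[t]$. In Theorem~\ref{thm:pa}(b), $U_t$ consists of the $t$ vertices of highest degree in each group, with ties broken in a fixed way.

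\medskip\noindent\textbf{Algorithm \textsc{Grow}.}
For every integer $2\le B\le k$ and every fraction $\beta\in[0,2m]$ with denominator at most $k$, perform the following run.
\begin{enumerate}
\item Set $S=\emptyset$.
\item While $|S|<(1-B^{-1/4})k$:
\begin{enumerate}
\item Compute the imbalance $z=x(S)-|S|\,q/k$.
\item Let $\lambda$ be $-\frac Bk\big(z-(z\cdot q/k)\one\big)$, with each entry rounded to the nearest multiple of $1/B$. Put $c=\beta\one-\lambda$.
\item Find the first $t$ with $M(U_t,c)\not\subseteq S$, and replace $S$ by $S\cup M(U_t,c)$. Abandon the run if there is no such $t$.
\end{enumerate}
\item If $x(S)\le q$, add arbitrary vertices until $x(S)=q$, and record $S$.
\end{enumerate}
Return the densest recorded set, or any set meeting the quotas if none was recorded.

\medskip
Each run has at most $k$ steps, and each step solves at most $n$ minimum-cut problems. Step 2(b) rewards the groups that are behind their quotas. The only danger is a step that adds many vertices at once. The following lemma holds on every input, and its hypothesis can be checked during the run.

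\begin{lemma}\label{lem:run}
There is $B_0$, depending only on $m$ and a positive lower bound on $\min_iq_i/k$, with the following property. If a run with $B\ge B_0$ is not abandoned and each step adds at most $k/B^2$ vertices, then it records a set of density at least $(\beta-2/B)(1-B^{-1/4})$.
\end{lemma}

Large steps can be avoided when the optimal profit grows linearly along the chain.

\begin{proposition}\label{prop:chain}
Let $\Psi:\R^\ell\to[0,\infty)$ be convex and vanish when all $c_i\ge2m$. For every target $\alpha$ and $\varepsilon>0$ there is $\tau_0$ with the following property. Consider a sequence of inputs with $k\to\infty$, $q/k\to\alpha$, and
\begin{equation}\label{eq:linear}
\Phi(U_{\lceil\tau k\rceil},c)/k\to\tau\Psi(c)\qquad\text{for all }c\text{ and all }0<\tau\le\tau_0 .
\end{equation}
Then the output eventually has density at least $\inf\{c\cdot\alpha:\Psi(c)=0\}-\varepsilon$. If \eqref{eq:linear} holds in probability, this conclusion holds with probability tending to one.
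\end{proposition}

Both statements are proved in Appendix~\ref{app:alg}.

\section{Conclusions}

On convergent growing networks, regularization determines the best density of a linear-size subgraph with any given positive shares, and minimum cuts find a subgraph that nearly attains it. On preferential attachment graphs this holds at every size $k\to\infty$ with $k=o(n)$, which gives a convex limit for the price of fairness.

These results are asymptotic, and we give no rate of convergence. They do not cover bounded $k$, sizes beyond a small fraction of $n$, or a growing number of groups. We also do not know whether the arrival order can be dispensed with in general convergent networks.

\begin{thebibliography}{99}\small
\bibitem{anagnostopoulos} A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini and C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. CIKM 2020. See also arXiv:1905.13651.
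\bibitem{as} V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{ae} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.} 1, 1976.
\bibitem{avin} C. Avin, B. Keller, Z. Lotker, C. Mathieu, D. Peleg and Y.-A. Pignolet. Homophily and the glass ceiling effect in social networks. ITCS 2015.
\bibitem{ba} A.-L. Barab\'asi and R. Albert. Emergence of scaling in random networks. \emph{Science} 286, 1999.
\bibitem{bbcs} N. Berger, C. Borgs, J. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. \emph{Ann. Probab.} 42, 2014.
\bibitem{bhaskara} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1956.
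\bibitem{choquet} G. Choquet. Theory of capacities. \emph{Ann. Inst. Fourier} 5, 1954.
\bibitem{gs} A. Garavaglia and C. Stegehuis. Subgraphs in preferential attachment models. \emph{Adv. Appl. Probab.} 51, 2019.
\bibitem{goldberg} A. V. Goldberg. Finding a maximum density subgraph. Technical report, UC Berkeley, 1984.
\bibitem{ksk} E. Kariotakis, N. D. Sidiropoulos and A. Konar. Fairness-aware dense subgraph discovery. TMLR, 2025. arXiv:2412.02604.
\bibitem{lu} Q. Lu, N. D. Sidiropoulos and A. Konar. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025.
\bibitem{miyauchi} A. Miyauchi, T. Chen, K. Sotiropoulos and C. E. Tsourakakis. Densest diverse subgraphs: how to plan a successful cocktail party with diversity. KDD 2023.
\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\end{thebibliography}

\appendix

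\section{Analysis of \textsc{Grow}}\label{app:alg}

Let $M=M(U,c)$. For any set $S$ we have $S\cap M\subseteq U$, so supermodularity gives
\begin{equation}\label{eq:union}
P_c(S\cup M)\ge P_c(S)+P_c(M)-P_c(S\cap M)\ge P_c(S).
\end{equation}
Taking $S=M(U',c)$ with $U\subseteq U'$ shows that $M(U,c)\subseteq M(U',c)$.

\subsection{Proof of Lemma~\ref{lem:run}}
Put $\hat\alpha=q/k$. Suppose a step adds $s$ vertices with count vector $y$, so that $z$ changes by $y-s\hat\alpha$. By \eqref{eq:union}, the quantity $2e(S)$ increases by at least
\[
c\cdot y\ge\beta s+\tfrac Bk\,z\cdot(y-s\hat\alpha)-s/B .
\]
Since $\|y-s\hat\alpha\|_2^2\le2s^2$, the quantity $\frac B{2k}\|z\|_2^2$ increases by at most $\frac Bk z\cdot(y-s\hat\alpha)+Bs^2/k$. The last term is at most $s/B$. Summing over the steps gives
\begin{equation}\label{eq:potential}
2e(S)\ge(\beta-2/B)|S|+\tfrac B{2k}\|z\|_2^2 .
\end{equation}
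When the loop ends, $|S|\le(1-B^{-1/4}+B^{-2})k\le k$. As $e(S)\le mk$ and $\beta\ge0$, inequality \eqref{eq:potential} gives $\|z\|_2\le2k\sqrt{(m+1)/B}$. Hence
\[
x_i(S)\le q_i-\hat\alpha_i(B^{-1/4}-B^{-2})k+2k\sqrt{(m+1)/B}\le q_i
\]
for $B\ge B_0$. The set is therefore completed and recorded, and \eqref{eq:potential} bounds its density. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}
Let $D_\Psi\le2m$ denote the infimum in the statement. We may assume $D_\Psi>\varepsilon$. Fix $B\ge B_0$ so large that $D_\Psi>5/B$ and $(D_\Psi-5/B)(1-B^{-1/4})\ge D_\Psi-\varepsilon$.

Before rounding, the vector in step 2(b) is orthogonal to $q$, and its entries have absolute value at most $2B$. So eventually every $\lambda$ used with this $B$ lies in the finite set
\[
\Lambda=\{\lambda\in(B^{-1}\mathbb Z)^\ell:\ \|\lambda\|_\infty\le2B+1,\ \lambda\cdot\alpha\ge-2/B\}.
\]
For $\lambda\in\Lambda$ put $f_\lambda(\beta)=\Psi(\beta\one-\lambda)$. This function is convex and vanishes for large $\beta$. It is positive for $\beta<D_\Psi-2/B$, because then $(\beta\one-\lambda)\cdot\alpha<D_\Psi$.

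Choose a point of $(D_\Psi-3/B,\,D_\Psi-2/B)$ at which every $f_\lambda$ is differentiable. Each derivative there is negative, and we call it $-s_\lambda$. Put $\xi=1/(7B^2)$. At a sufficiently close rational point $\beta$ of the same interval, every subgradient of $f_\lambda$ lies in $[-(1+\xi)s_\lambda,-(1-\xi)s_\lambda]$. For large $k$ the algorithm tries this pair $(B,\beta)$. Put $\tau_0=\max_{\lambda\in\Lambda}2/s_\lambda$.

Fix $\lambda\in\Lambda$ and let $c=\beta\one-\lambda$. For every $U$, the number $-|M(U,c)|$ is a subgradient at $\beta$ of the convex function $\beta'\mapsto\Phi(U,\beta'\one-\lambda)$. When convex functions converge pointwise, their subgradients at a point stay bounded, and all limit points are subgradients of the limit. Apply this to \eqref{eq:linear} with $\tau_j=j\xi/s_\lambda$ for $j=1,\dots,2/\xi$. Eventually
\[
\big|\,|M(U_{\lceil\tau_jk\rceil},c)|-j\xi k\,\big|\le3\xi k\qquad\text{for all these }j .
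\]
The last of these nested sets has more than $k$ vertices, so the run is never abandoned. Consecutive sets, starting from the empty set, differ by at most $7\xi k=k/B^2$ vertices. Step 2(c) adds only vertices of $M(U_t,c)\setminus M(U_{t-1},c)$, which lies inside one such difference. Lemma~\ref{lem:run} now gives the claim.

The argument uses \eqref{eq:linear} only for finitely many $\tau$ and for rational $c$. The version in probability follows by passing to almost surely convergent subsequences. \qed

\section{Convergent growing networks}\label{app:general}

\begin{lemma}\label{lem:local}
For all $c$, $\Delta$ and $\varepsilon>0$ there are a radius $R$ and a bounded function $\chi$ of labelled balls of radius $R$ such that every labelled graph, with vertex set $V$, satisfies
\[
\Big|\Phi(V,c)-\sum_{v\in V}\chi(\text{ball around }v)\Big|\le\varepsilon|V|+2E_\Delta .
\]
Here $E_\Delta$ is the number of edges that meet a vertex of degree greater than $\Delta$.
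\end{lemma}

\begin{proof}
Delete those $E_\Delta$ edges. This is a local operation, and it changes $\Phi$ by at most $2E_\Delta$. By considering level sets, $\Phi$ is now the maximum over $[0,1]^V$ of the concave function
\[
f(y)=2\sum_{uv\in E}\min(y_u,y_v)-\sum_vc_{g(v)}y_v .
\]
Split ties equally when forming a supergradient. Its entries are bounded by $K=2\Delta+\|c\|_\infty$. Run $T$ steps of projected supergradient ascent from $0$ with step size $1/(K\sqrt T)$. By the standard bound for this method, the average iterate has value within $K|V|/\sqrt T$ of the maximum. Each coordinate of that iterate depends only on a ball of radius $T+2$ in the original graph. Take $T\ge K^2/\varepsilon^2$, and let $\chi$ be the term of $v$ in $f$ plus half of the terms of its edges.
\end{proof}

\begin{proof}[Proof of the first part of Lemma~\ref{lem:limit}]
Charge each edge to its later endpoint. Then $E_\Delta$ is at most $m$ times the number of vertices within distance one of a vertex of degree greater than $\Delta$. By local convergence, $\limsup_nE_\Delta/n\to0$ as $\Delta\to\infty$, and the average of $\chi$ converges. So $\Phi([n],c)/n$ is a Cauchy sequence.
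\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\Phi(c)=0$, then $2e(S)\le c\cdot x(S)+o(n)$ uniformly over $S\subseteq[n]$. Dividing by $k$ and using \eqref{eq:D} proves (a). For (b), apply Proposition~\ref{prop:chain} with $\Psi=\Phi$ and $U_t=[t]$. Choose $\delta<1/(\tau_0+1)$ small enough that the quotas are feasible. Then \eqref{eq:linear} is Lemma~\ref{lem:limit}.
\end{proof}

\section{Limits for preferential attachment}\label{app:urn}

\subsection{Conditionally independent edges}

We call the $m$ edges created by a vertex its \emph{slots}. We apply the urn representation of \citep{bbcs} within each group.

Let $v$ be a non-initial vertex of group $i$. Let $W_v$ be the total weight of the earlier members of that group just after $v$ has placed its edges. It is determined by the profiles, and $W_v/v\to w_i$. A slot aimed at group $i$ can choose its endpoint by scanning the group from youngest to oldest. The decisions whether to stop at $v$ form a P\'olya urn with initial weights $(a,W_v)$, and these urns are independent.

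By de Finetti's theorem, there are independent variables $\psi_v\sim\mathrm{Beta}(a,W_v)$ given which all slots are independent. We set $\psi_v=1$ for the initial vertices. Given these variables, a slot of $t$ aimed at group $i$ lands in $[v]$, for $\ell\le v<t$, with probability
\[
Q_i(v,t)=\prod_{v<u<t,\ g(u)=i}(1-\psi_u).
\]
It lands on a given non-initial vertex $v<t$ of that group with probability $\Pr(t\to v)=\psi_vQ_i(v,t)$.

Write $\psi_v=\Gamma_v/(\Gamma_v+\Gamma'_v)$ with independent Gamma variables of shapes $a$ and $W_v$. Give the initial vertices independent variables $\Gamma_v$ too. We call all these variables the \emph{environment}. Almost surely $\Gamma_v=O(\log v)$ and $\Gamma'_v/W_v\to1$, so $\psi_v=(1+o(1))\Gamma_v/(w_iv)$. By the strong law, the sum of $\Gamma_u$ over the members $u\le t$ of group $i$ is $(ap_i+o(1))t$. Partial summation now gives, as $v\to\infty$ and uniformly in $t>v$,
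\begin{equation}\label{eq:kernel}
Q_i(v,t)=(1+o(1))\Big(\frac vt\Big)^{\gamma_i+o(1)},\qquad
\Pr(t\to v)=(1+o(1))\frac{\Gamma_v}{w_iv}\Big(\frac vt\Big)^{\gamma_i+o(1)} .
\end{equation}
Unless stated otherwise, probabilities below are conditional on an environment with these almost sure properties.

\subsection{Convergence of the optimal profit}

\begin{lemma}\label{lem:marks}
Let $\varphi_1,\dots,\varphi_\ell$ be bounded nondecreasing positive functions, and put $V_N=\{v:v\le N\varphi_{g(v)}(\Gamma_v)\}$. Almost surely the following hold.
\begin{enumerate}
\item[(a)] For every $c$, $\Phi(V_N,c)/N$ converges. The limit depends only on $c$, $\varphi$, $m$, $a$ and the profile frequencies.
\item[(b)] For every $\varepsilon>0$ there is $\Delta$ such that, for large $N$, every $X\subseteq[N]$ meets at most $\Delta|X|+\varepsilon N$ edges of $G_N$.
\end{enumerate}
\end{lemma}

Taking $\varphi_i\equiv1$ proves the second part of Lemma~\ref{lem:limit}.

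\begin{proof}
Fix $\varepsilon>0$. Discard the vertices with $v<\eta N$ or $\Gamma_v>1/\eta$. For small $\eta$, the expected number of lost vertices and edges is at most $\varepsilon N$. Indeed, by \eqref{eq:kernel}, the first kind receives $O(\eta^{\min_i\gamma_i}N)$ edges in expectation. The other discarded vertices receive $O(\eta^{-1}\E[\Gamma;\Gamma>1/\eta]\,N)$.

On the remaining range, \eqref{eq:kernel} shows that $N\Pr(t\to v)$ converges uniformly to a bounded function of $(t/N,v/N,\Gamma_v)$ that is continuous away from $t=v$. The empirical distribution of $v/N$, $\Gamma_v$ and the profile converges almost surely to a product measure.

Divide the range of $(v/N,\Gamma_v)$ into small rectangles, and discard those that meet the boundary of the region defining $V_N$. Let the \emph{type} of a vertex be its rectangle together with its profile. For each pair of types and each slot, replace $N\Pr(t\to v)$ by a constant slightly below the infimum of the limiting function, or by zero if that infimum is zero. A slot stays empty with the remaining probability. This finite-type graph can be coupled as a subgraph of the original one. For fine enough rectangles, it loses at most $\varepsilon N$ further vertices and edges in expectation.

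In the finite-type graph the type frequencies converge, and all edge probabilities are fixed constants divided by $N$. A breadth-first exploration of bounded depth therefore converges in law to a multitype branching process. The numbers of incoming edges of each type and slot become independent Poisson variables, and collisions have probability $o(1)$. The degrees have uniformly exponential tails. By Lemma~\ref{lem:local}, $\E\Phi/N$ converges for this graph.

Since $\varepsilon$ is arbitrary, $\E\Phi(V_N,c)/N$ converges too. Changing one of the $O(N)$ relevant slots changes $\Phi$ by at most $2$. The bounded differences inequality gives almost sure convergence for rational $c$, and Lipschitz continuity extends it to all $c$.

For (b), the same coupling gives $\E\sum_{v\le N}(\deg_{G_N}v-\Delta)_+\le\varepsilon N/2$ for large $\Delta$ and $N$. Apply bounded differences again.
\end{proof}

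\section{Sets of sublinear size}\label{app:upper}

The plan is as follows. Trees that are plentiful at late times cannot be profitable when $\Phi(c)=0$. All other profitable configurations are rare at late times. So a profitable set of size $k$ may be assumed to lie mostly among the first $O(k)$ vertices, where Lemma~\ref{lem:limit} applies.

\subsection{Plentiful trees}

A \emph{pattern} is a tree $T$ on $s$ vertices, ordered by age, each with a profile. Each tree edge occupies a slot of its later endpoint that is aimed at the group of its earlier endpoint. In addition, $f$ slots are designated as \emph{links}. All these slots are distinct. Let $\gamma(T)$ be the sum of $\gamma_i$ over the links, where $i$ is the group at which the link is aimed.

\begin{lemma}\label{lem:trees}
Suppose $\Phi(c)=0$. Every pattern with $\gamma(T)\le1$ satisfies $2(s-1+f)\le c\cdot x(T)$. In particular, $c_i\ge2$ for all $i$.
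\end{lemma}

\begin{proof}
Fix $J$ and let $k\to\infty$. For $N=2^jk$ with $0\le j<J$, split $(N,2N]$ into $s$ equal intervals. The \emph{candidates} for the $h$-th vertex of $T$ are the vertices of the $h$-th interval with the right profile and with $\Gamma_v\in[1,2]$. A \emph{copy} is a choice of one candidate for each vertex such that the tree slots land as prescribed and all links land in $[k]$. The implied constants below do not depend on $j$ or $J$.

There are $\Theta(N)$ candidates for each vertex. By \eqref{eq:kernel}, each tree edge has probability $\Theta(1/N)$, and the links together have probability $\Theta((k/N)^{\gamma(T)})$. So the expected number of copies is $\Theta(N(k/N)^{\gamma(T)})=\Omega(k)$.

Conditionally on one copy being present, the expected number of other copies that meet it is at most a constant $K\ge1$. To see this, expose the second copy outward from a common vertex. Each further vertex either belongs to the first copy, or is one of $O(N)$ new vertices and needs a new edge of probability $O(1/N)$.

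Keep each copy independently with probability $1/(2K)$, and then discard those that meet another kept copy. This leaves $\Omega(k)$ disjoint copies in expectation for each $j$, and $\Omega(Jk)$ in total.

Suppose that $2(s-1+f)>c\cdot x(T)$. The union of these copies with $[k]$ then has expected profit at least $\Omega(Jk)-\|c\|_\infty k$. For a large fixed $J$ this is at least $k$, which contradicts $\E\Phi([2^Jk],c)=o(k)$.

For the last claim, take a long path inside group $i$ with no links.
\end{proof}

\subsection{Late edges are rare}

Fix numbers $\gamma'_i\in(0,\gamma_i)$. For a set $S$ of size $k$, put
\[
\omega_v=\max\{0,\log(v/k)\},\qquad\bar\omega=\frac1k\sum_{v\in S}\omega_v .
\]
Give an edge from $t$ to an earlier vertex $v$ the weight $\omega_v+\gamma'_{g(v)}(\omega_t-\omega_v)$. Let $\wt(S)$ be the total weight of the edges induced by $S$.

\begin{lemma}\label{lem:sparse}
Let $\zeta>0$. Almost surely, for all large $k$, every set $S$ of size $k$ in the infinite graph satisfies
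\[
\wt(S)/k\le(1+\zeta)\b\omega+m\log\big(C(1+\b\omega)\big)+2+\log(1+1/\zeta).
\]
Here $C$ depends only on positive lower bounds for $a$ and $\min_ip_i$.
\end{lemma}

\begin{proof}
Since $\sum_ve^{-(1+\zeta)\omega_v}\le k(1+1/\zeta)$, we have
\begin{equation}\label{eq:entropy}
\sum_{|S|=k}e^{-(1+\zeta)k\b\omega}\le\big(e(1+1/\zeta)\big)^k .
\end{equation}

First consider the environment. We have $\E e^{\Gamma_v/2}=2^a$. By Markov's inequality and \eqref{eq:entropy} with $\zeta=1$, with probability at least $1-e^{-k}$ every $S$ of size $k$ satisfies
\[
\textstyle\sum_{v\in S}\Gamma_v\le(4\b\omega+2a+6)k .
\]
So almost surely this holds for all large $k$. Condition on such an environment.

Fix $S$, and consider a slot of $t\in S$ aimed at group $i$. Let $Y$ be its contribution to $\wt(S)$. If $t\le k$ then $Y=0$. Otherwise, for large $k$, \eqref{eq:kernel} gives
\begin{align*}
\E e^Y&\le1+Q_i(k,t)\Big(\frac tk\Big)^{\gamma'_i}+\sum_{\substack{v\in S,\ g(v)=i\\k<v<t}}\Pr(t\to v)\,\frac vk\Big(\frac tv\Big)^{\gamma'_i}\\
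&\le3+\frac2{w_ik}\sum_{v\in S}\Gamma_v\ \le\ C(1+\b\omega).
\end{align*}
The last step uses $w_i\ge ap_i$. The set $S$ has at most $mk$ slots, and they are independent. By Markov's inequality and \eqref{eq:entropy}, the claim fails at size $k$ with probability at most $e^{-k}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

We will compare this with a lower bound on $\wt(S)$. For real $y\ge k$, let $S_y=\{v\in S:v>y\}$. Call the edges from $S_y$ to $S\setminus S_y$ its \emph{links}, and let $\gamma'(S_y)$ be the sum of $\gamma'_{g(v)}$ over these links, where $v$ is the earlier endpoint. Integrating edge by edge and vertex by vertex gives
\begin{equation}\label{eq:layers}
\wt(S)=\int_k^\infty\big(e(S_y)+\gamma'(S_y)\big)\frac{dy}y,\qquad k\b\omega=\int_k^\infty|S_y|\,\frac{dy}y .
\end{equation}

Call a nonempty finite set \emph{$c$-essential} if each of its proper subsets has strictly smaller profit $P_c$. Such a set has positive profit. Every set of positive profit contains a $c$-essential subset with at least the same profit. So if the $c$-essential sets have bounded size, then $P_c$ is bounded above.

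\subsection{Proof of Theorem~\ref{thm:pa}(a)}

The inequality $\liminf\OPT(q)\ge D(\alpha)$ follows from Lemma~\ref{lem:limit} and Proposition~\ref{prop:chain} with $U_t=[t]$.

For the reverse inequality, let $\Phi(c)=0$, $0<\varepsilon\le1$ and $c'=c+\varepsilon\one$. We show that the $c'$-essential sets have bounded size, almost surely. Then $2e(S)\le c'\cdot x(S)+O(1)$ for all finite $S$. This gives $\limsup\OPT(q)\le c\cdot\alpha+\varepsilon$, which suffices by \eqref{eq:D}.

Let $\gamma_*=\min_i\gamma_i$. Only finitely many sums of the $\gamma_i$, with repetition, lie below $2$. So there is $\eta\in(0,1)$ such that every such sum $\sigma>1$ satisfies $\sigma-1\ge\eta\sigma$. Put $\zeta=\eta\gamma_*\varepsilon/6$ and $\gamma'_i=\gamma_i-\zeta/m$.

Let $S$ be $c'$-essential of size $k$, and let $T$ be a connected component of $S_y$. Say $T$ has $s$ vertices and $f$ links, and let $\gamma(T)$ be the sum of the $\gamma_i$ over these links. Removing $T$ from $S$ lowers the profit. Since $c_i\ge2$ by Lemma~\ref{lem:trees},
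\begin{equation}\label{eq:component}
2(e(T)+f)>c'\cdot x(T)\ge(2+\varepsilon)s .
\end{equation}
There are two cases.
\begin{itemize}
\item If $e(T)\ge s$, then $e(T)+\gamma(T)-s\ge\gamma_*(e(T)-s+f)\ge\gamma_*\varepsilon s/2$.
\item Otherwise $T$ is a tree, and it forms a pattern. By \eqref{eq:component} and Lemma~\ref{lem:trees}, $\gamma(T)>1$. Hence $e(T)+\gamma(T)-s=\gamma(T)-1\ge\eta\gamma_*f\ge\eta\gamma_*\varepsilon s/2$.
\end{itemize}
In both cases $e(T)+\gamma(T)\ge(1+3\zeta)s$. Replacing $\gamma$ by $\gamma'$ loses at most $\zeta s$, because $f\le ms$.

Summing over components and using \eqref{eq:layers}, we get $\wt(S)/k\ge(1+2\zeta)\b\omega$. For large $k$, Lemma~\ref{lem:sparse} then forces $\b\omega\le K$, where $K$ does not depend on $S$ or $k$.

Choose an integer $L$ with $2mK/\log L\le\varepsilon/2$. At most $Kk/\log L$ vertices of $S$ are later than $Lk$, and each of them has at most $m$ edges to earlier vertices. Therefore
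\[
P_c(S)\le\Phi([Lk],c)+\varepsilon k/2=(\varepsilon/2+o(1))k .
\]
So $P_{c'}(S)<0$ for large $k$, which is a contradiction. \qed

\section{Degrees in place of the arrival order}\label{app:degree}

We prove Theorem~\ref{thm:pa}(b). When $m$ is fixed, degrees do not reveal the arrival order. We show instead that the degree order satisfies \eqref{eq:linear} with its own function $\Psi$. Let $N=\lceil\tau k\rceil$, so that $N\to\infty$ and $n/N\to\infty$.

\medskip\noindent\textbf{The vertices of highest degree:}
Fix a group $i$ and drop its index from $Q$, $w$ and $\gamma$. Let $m_t$ be the number of slots of $t$ aimed at this group, and put
\[
A=\frac1N\sum_{N<t\le n}m_tQ(N,t).
\]
By \eqref{eq:kernel} and $\gamma<1$, we have $A\to\infty$. The in-degree $d_v$ of a member $v$ in $G_n$ is a sum of independent indicators, with mean $\mu_v=\psi_v\sum_{v<t\le n}m_tQ(v,t)$. For $t>\max(v,N)$ the ratio $Q(v,t)/Q(N,t)$ does not depend on $t$. So, for fixed $\eta>0$ and $\gamma''\in(\gamma,1)$, \eqref{eq:kernel} gives
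\begin{align*}
\mu_v/A&=(1+o(1))(\Gamma_v/w)(v/N)^{\gamma-1}&&\text{for }\eta N\le v\le N/\eta,\\
\mu_v/A&\le3(\Gamma_v/w)(v/N)^{\gamma''-1}&&\text{for }v>N .
\end{align*}

Put $\varphi_i(\Gamma)=(\Gamma/(wy))^{1/(1-\gamma)}$, where $y>0$ is chosen so that $p_i\,\E\varphi_i(\Gamma)=1$. Let $V_N^\eta$ be the set of Lemma~\ref{lem:marks} for the functions $\min(\varphi_i,1/\eta)$. Let $X$ be the set of members of the group with $d_v\ge yA$.

By the first estimate and Chebyshev's inequality, $X\cap[1,N/\eta]$ differs from the group-$i$ part of $V_N^\eta$ by $o(N)$ vertices, in probability. For later vertices, fix an integer $j>1/(1-\gamma'')$. The $j$-th factorial moment gives $\Pr(d_v\ge yA)\le(2\mu_v/(yA))^j$ for large $A$. By the second estimate and the strong law for $\Gamma_v^j$, the expected number of vertices of $X$ later than $N/\eta$ is $O(\eta^{j(1-\gamma'')-1}N)$.

Letting $\eta\to0$ shows that $|X|/N\to1$ in probability. Of the set $X$ and the $N$ members of highest degree, one contains the other, apart from the initial vertex. So these two sets differ by $o(N)$ vertices.

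\medskip\noindent\textbf{Convergence of the profit:}
Deleting from $U_N$ the vertices later than $N/\eta$ changes $\Phi(U_N,c)$ by at most $2m+\|c\|_\infty$ per vertex. What remains differs from $V_N^\eta$ by $o(N)$ vertices, all at most $N/\eta$. By Lemma~\ref{lem:marks}(b), this changes $\Phi$ by $o(N)$.

Let $\Psi^\eta(c)$ be the limit of $\Phi(V_N^\eta,c)/N$ from Lemma~\ref{lem:marks}(a). It is bounded and increases as $\eta$ decreases. Hence $\Phi(U_N,c)/N\to\Psi(c)=\sup_\eta\Psi^\eta(c)$ in probability, which is \eqref{eq:linear}. The function $\Psi$ is convex and vanishes when all $c_i\ge2m$.

Finally, suppose that $\Phi(c)>0$. For small $\sigma>0$, the set $V_N^\eta$ contains all but a fraction of $[1,\sigma N]$ that tends to zero with $\sigma$. By Lemma~\ref{lem:marks}(b), $\Psi^\eta(c)\ge\sigma\Phi(c)/2>0$ once $\sigma$ is small enough. So $\Psi(c)=0$ implies $\Phi(c)=0$.

Proposition~\ref{prop:chain} now gives density at least $D(\alpha)-\varepsilon$ with probability tending to one, for every $\varepsilon>0$. Part (a) supplies the matching upper bound. \qed

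\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

The constants in this section depend on $p$, $\pi$, $a_0$ and $\alpha$, but not on $m$. Order the vertices by $v/u_{g(v)}$, breaking ties by age. Assign each edge to the endpoint that comes later in this order, and let $J_v$ be the number of edges assigned to $v$. Define
\[
h_g=\sum_i\pi_{gi}\min\Big(1,\frac{u_i}{u_g}\Big)^{\gamma_i}+\frac{\gamma_g}{p_g}\sum_{i:\,u_i>u_g}p_i\pi_{ig}\frac{(u_i/u_g)^{1-\gamma_g}-1}{1-\gamma_g}.
\]
Collecting the coefficient of $p_g\pi_{gi}$ shows that $h\cdot\alpha=F(\alpha)$.

Let $v$ be a vertex of group $g$, and let $v\to\infty$. By \eqref{eq:kernel}, a slot of $v$ aimed at group $i$ is assigned to $v$ with probability $\min(1,u_i/u_g)^{\gamma_i}+o(1)$. An edge to $v$ from a vertex $t$ of group $i$ is assigned to $v$ when $v<t<vu_i/u_g$. Summing \eqref{eq:kernel} over these $t$ gives $(1+o(1))\,m\Gamma_v/a$ times the second term of $h_g$.

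There are three sources of deviation from $mh_g$: the profiles, whose slot counts have multinomial frequencies; the factor $\Gamma_v/a$, which has variance $1/(a_0m)$; and the independent slots. Each contributes $O(\sqrt m)$ on average over $v$. By bounded differences, almost surely, for large $N$,
\begin{equation}\label{eq:loads}
\sum_{v\le N}|J_v-mh_{g(v)}|\le C_1\sqrt m\,N .
\end{equation}

\noindent\textbf{Lower bound:}
The set $S=\{v:v\le ku_{g(v)}\}$ has counts $(\alpha+o(1))k$, and it has linear size in a snapshot. It is an initial segment of the new order, so $e(S)=\sum_{v\in S}J_v$. If $\Phi(c)=0$ then $2e(S)\le c\cdot x(S)+o(k)$. Together with \eqref{eq:loads}, this gives $D(\alpha)\ge2mF(\alpha)-O(\sqrt m)$.

\medskip\noindent\textbf{Upper bound:}
Fix $\varepsilon>0$ and put $c=2m(h+\varepsilon\one)$. Let $S$ be $c$-essential of large size $k$. Each $S_y$ has at least $\varepsilon m|S_y|$ internal edges and links in total. Take $\gamma'_i=\gamma_i/2$, and let $\gamma_*=\min_i\gamma_i$. Then \eqref{eq:layers} gives $\wt(S)/k\ge\gamma_*\varepsilon m\b\omega/2$. For $m\ge8/(\gamma_*\varepsilon)$, Lemma~\ref{lem:sparse} with $\zeta=1$ yields
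\[
\gamma_*\varepsilon\b\omega/4\le\log\big(C(1+\b\omega)\big)+3 .
\]
So $\b\omega\le K$, where $K$ does not depend on $m$. Choose $L$ with $K/\log L\le\varepsilon/2$. At most $\varepsilon k/2$ vertices of $S$ are later than $Lk$. By \eqref{eq:loads},
\[
e(S)\le\sum_{v\in S,\ v\le Lk}J_v+\frac{\varepsilon mk}2\le m\,h\cdot x(S)+C_1\sqrt m\,Lk+\frac{\varepsilon mk}2 .
\]
For large $m$ this makes $P_c(S)$ negative, which is a contradiction. So the $c$-essential sets have bounded size, and $\Phi(c)=0$. Thus $D(\alpha)\le2m(F(\alpha)+\varepsilon)$.

\medskip\noindent\textbf{The Barab\'asi--Albert case:}
Here $a_0=1$ and $\pi_{gi}=p_i$, so every $\gamma_i$ equals $1/2$. Then $H_{gi}+H_{ig}=2\sqrt{u_gu_i}$, and
\[
F(\alpha)=\Big(\sum_ip_i\sqrt{u_i}\Big)^2=\Big(\sum_i\sqrt{p_i\alpha_i}\Big)^2 .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:static}}\label{app:static}

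Up to $o(1)$ terms, the whole graph has shares $(1/2,1/2)$ and density $d$, while the first group has shares $(1,0)$ and density $d/2$. Average the regularized objectives of these two sets, with weights $1/2\pm o(1)$ chosen so that the shares average to $\alpha$. This bounds \eqref{eq:bound} from below by $(3/4-o(1))d$.

For a set of size $s$, the variable $e(S)$ is binomial with mean at most $\mu=ds^2/(2n)$. Bennett's inequality gives $\Pr(e(S)\ge\mu+t)\le\exp(-\frac t2\log(1+t/\mu))$. For $t=ds/50$ and $d\ge12500$, this is at most $(1+n/s)^{-5s}$. There are at most $(en/s)^s$ sets of size $s$, so the total failure probability is at most $\sum_{s=1}^n(s/(5n))^s=o(1)$.

Hence, with high probability, $\rho(S)\le d|S|/n+d/25$ for all $S$. A set with $r_1(S)\ge3/4$ has at most $(2/3+o(1))n$ vertices, and $2/3+1/25<0.71$. \qed

\end{document}
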